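# Competition and Collusion in Multi-Sided Markets beyond Small Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare competition and collusion among $N$ symmetric platforms whose users have an outside option. For two sides, logit demand and linear externalities, Chica, Guo and Lerman showed that collusion lowers participation and raises prices if the cross-side externalities are sufficiently small. We remove the smallness assumption. If cross-side externalities are nonnegative and the total network benefit is supermodular, collusion lowers participation and utility on every side relative to any symmetric Nash equilibrium. This holds for externalities of any size, any number of sides, and i.i.d. tastes with any positive, bounded, continuous density.

For logit demand and linear externalities of size up to $N$ times the taste heterogeneity, the symmetric first-order conditions have a unique solution. We find the exact sign conditions under which collusion lowers participation and, barring strong congestion, raises prices for all outside options. In this range, for nonnegative externality matrices, we also give a necessary and sufficient condition for that solution to be a global equilibrium for all outside options. Throughout, a deviation must be unprofitable under every user response that treats the rival platforms equally.

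## 1 Introduction

Platforms sell each group of users access to other groups: riders to drivers, advertisers to readers, buyers to sellers. In such markets the cross-side externalities are often the reason the platform exists. A theory of platform cartels should therefore apply when these externalities are large.

Chica, Guo and Lerman (2025), henceforth CGL, study $N$ platforms serving two sides, with logit demand, linear externalities and an outside option. Their central comparison (Proposition 4.11) says that collusion lowers utility and participation and raises prices on both sides. It requires the cross-side externalities to lie in a ball of unspecified radius, which depends on all other parameters. Their competitive equilibrium is verified through a local second-order condition.

We first show that the comparison of participation and utility needs no bound on size. It holds for every symmetric equilibrium whenever cross-side externalities are nonnegative and the total network benefit is supermodular (Proposition 4.1). Neither logit demand nor linearity is needed.

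We then return to the logit-linear model, with externalities up to $N$ times the taste heterogeneity and with arbitrary within-side congestion. This explicit range contains the within-side range of CGL, and in it the symmetric first-order conditions have exactly one solution (Proposition 3.2). Collusion lowers participation on all sides, for all outside options, if and only if the two cross-side externalities between each pair of sides have a nonnegative *sum*. Barring strong congestion, it raises all prices for all outside options if and only if *each* cross-side externality is nonnegative (Proposition 4.2). For nonnegative cross-side externalities of any size, we determine within a factor of six how large they must be before a cartel can lower a price (Proposition 4.3).

Finally, we ask when the first-order solution withstands all deviations. In the same range, for nonnegative externality matrices, this happens for every outside option if and only if it happens in the fully covered market (Proposition 3.3). Negative entries are allowed if $N\ge3$ and congestion is bounded. The resulting threshold on the externalities is asymptotic to $\ln N$. The local condition of CGL allows externalities of order $N$, and we show that it does not guarantee an equilibrium (Remark 3.5).

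**Related Literature.** The model descends from Rochet and Tirole (2003) and Armstrong (2006). We take its formulation, and for two sides its pricing formulas, from CGL. Tan and Zhou (2021) analyze symmetric equilibrium in covered markets with many sides. Describing a deviation by market shares follows them and Weyl (2010), and our condition (6) is the logit-linear form of the no-deviation condition in their covered market. What is new is that this condition also governs every outside option.

Dewenter et al. (2011), Lefouili and Pinho (2020) and Cohen and Zhang (2022) study collusion under other demand systems. The first two already show that collusion can lower a price. Other tractable models with partial participation use quantity competition (Correia-da-Silva et al., 2019), logarithmic network effects (Peitz and Sato, 2024), or net fees (Ekmekci et al., 2024). The proof of Proposition 4.1 uses the lattice argument of Topkis (1978) and a special case of the inverse monotonicity of demand in Berry et al. (2013).

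**Organization of the Article.** Section 2 sets up the model and Section 3 studies its equilibria. Section 4 compares competition with collusion. Section 5 discusses the economics, Section 6 concludes, and Appendix A contains the proofs.

## 2 The Platform Model with an Outside Option

There are $N\ge2$ platforms and $K\ge1$ sides, each of unit mass. We write $n=N-1$. When $K=2$ the sides are called $b$ and $s$. Platform $i$ charges $p^i\in\mathbb R^K$, serves masses $x^i\in[0,1]^K$, and earns $p^i\cdot x^i$. The masses taking the outside option are $x^0$. Vector inequalities are componentwise.

**(i) Stage 2 (users).** A user on side $k$ obtains $u_k^i+\varepsilon_k^i$ from alternative $i\in\{0,\dots,N\}$. The outside utility $u_k^0$ is a constant, and $u_k^i=\phi_k(x^i)-p_k^i$ for $i\ge1$, where $\phi_k$ is $C^1$. On each side, $\varepsilon_k^0,\dots,\varepsilon_k^N$ are i.i.d. with a positive, bounded, continuous density on $\mathbb R$. If $T_k^i$ is the probability that $i$ is the best alternative, the shares solve

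$$x_k^i=T_k^i(u_k^0,\dots,u_k^N).\tag{1}$$

**(ii) Stage 1 (platforms).** A *symmetric outcome* $(p,x)$ is a solution of (1) in which every platform has prices $p$ and shares $x$. A *deviation* from it consists of prices for platform 1 and a solution of (1) in which the other platforms keep $p$ and have equal shares. By Brouwer's theorem, every price vector of platform 1 admits such a solution.

A symmetric outcome is a *symmetric competitive Nash equilibrium* (CNE) if no deviation gives platform 1 more than $p\cdot x$. It is a *collusive equilibrium* (CE) if it maximizes $p\cdot x$ among symmetric outcomes. When (1) has a unique solution at all prices, these are the notions of CGL. Otherwise a CNE must withstand every response that treats the rivals equally. We mark competition by $*$ and collusion by $C$.

The following assumptions apply only where stated. The first two are those of CGL.

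**Assumption I.** Tastes on side $k$ are Gumbel with scale $\beta_k>0$.

**Assumption II.** $\phi_k(x)=(\Phi x)_k$ for a real matrix $\Phi=(\phi_{kl})$.

Let $c_k=\max\{-\phi_{kk},0\}/\beta_k$ measure congestion. Let $\tilde\Phi$ be $\Phi$ with its negative diagonal entries replaced by zero.

**Assumption III.** For every $k$,

$$\text{(a)}\ \ \sum_l|\tilde\phi_{lk}|\le N\beta_k,\qquad\text{(b)}\ \ \sum_l|\tilde\phi_{kl}|\le N\beta_k .$$

For two sides this reads $\max\{\phi_{kk},0\}+\max\{|\phi_{bs}|,|\phi_{sb}|\}\le N\beta_k$. CGL assume small cross-side terms and $\phi_{kk}<\beta_kN^2/(2n)$. Since $N^2/(2n)\le N$, their setting is included.

## 3 Equilibrium

### Stage 2 Solution: Market Shares

Under Assumptions I and II, (1) says that the shares are positive, sum to one on each side, and satisfy

$$p_k^i=(\Phi x^i)_k-u_k^0-\beta_k\ln(x_k^i/x_k^0).\tag{2}$$

At a symmetric outcome, the normalized net deterministic utility is $z_k=(u_k-u_k^0)/\beta_k$. Then

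$$x_k=\omega(z_k):=\frac1{e^{-z_k}+N},\qquad x_k^0=1-Nx_k=x_ke^{-z_k}.\tag{3}$$

### Stage 1 Solution: Prices

**Proposition 3.1 (First-order conditions).** *Under Assumptions I and II, for every symmetric CNE there are $\theta,\lambda\in\mathbb R^K$ such that*

$$p_k=\beta_k(1+\theta_k)-(\Phi^{T}x)_k,\qquad \lambda_k=x_k-\theta_kx_k^0,\qquad \frac{\lambda_k}{x_k}-n\theta_k=\frac{(\Phi^T\lambda)_k}{\beta_k}.\tag{4}$$

*A CE exists, and every CE satisfies*

$$p_k=\beta_k(1+Ne^{z_k})-(\Phi^Tx)_k.\tag{5}$$

We call a symmetric outcome satisfying (4) a *candidate*. For $K=2$, eliminating $\theta$ and $\lambda$ gives the pricing formula of CGL.

**Proposition 3.2 (Uniqueness).** *Under Assumptions I–III, for every $u^0$ there is exactly one candidate and exactly one CE.*

To decide whether the candidate is an equilibrium, define

$$\Gamma_N(g)=\frac1n\Big[(1+ng)\ln\frac{1+ng}{1-g}-Ng\Big],\qquad -\frac1n<g<1 .$$

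**Proposition 3.3 (Exact condition for existence).** *Let Assumptions I–III hold. Suppose that either all entries of $\Phi$ are nonnegative, or $N\ge3$ and $\sum_l|\phi_{lk}|\le N\beta_k$ for every $k$. Then a symmetric CNE exists for every $u^0$ if and only if*

$$g^T\Phi g\le\sum_k\beta_k\Gamma_N(g_k)\qquad\text{for all }g\in(-1/n,1)^K.\tag{6}$$

*If (6) fails, there is no symmetric CNE once all $u_k^0$ are sufficiently negative.*

Here $g_k$ is the deviator's lead in market share over each rival. Condition (6) says that no deviation pays when the outside option is absent. For a scalar version, put

$$\kappa(\Phi)=\max_{v\ne0}\frac{v^T\Phi v}{\sum_k\beta_kv_k^2},\qquad \kappa_N=\inf_{g\ne0}\frac{\Gamma_N(g)}{g^2}.$$

**Corollary 3.4 (Thresholds for existence).**

*(i) Under the hypotheses of Proposition 3.3, $\kappa(\Phi)\le\kappa_N$ guarantees a unique symmetric CNE for every $u^0$, and no larger constant does. Moreover, $27/16\le\kappa_2<1.8$, $\kappa_3=9/4$, and $\kappa_N/\ln N\to1$.*

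*(ii) Under Assumptions I, II and III(a) alone, $\kappa(\Phi)\le\max\{1,\ln N-1\}$ guarantees a symmetric CNE for every $u^0$.*

**Remark 3.5 (Local and global optimality).** Proposition 3.3 of CGL asserts that the candidate is a CNE if $\phi_{kk}<\beta_kN^2/(2n)$ and the cross-side terms are small. Since $N^2/(2n)=\Gamma_N''(0)/2$, this is the local version of (6), and it is not sufficient. Take $N=2$, $\beta_b=\beta_s=1$ and $\Phi=1.9I$. Stage 2 has a unique solution by Proposition 3.1 of CGL, whose contraction constant here is $0.95$. Yet

$$\Gamma_2(-0.6)=1.2-0.4\ln4<0.646<1.9\cdot0.36 .$$

Hence no symmetric CNE exists when the outside utilities are low.

The logarithmic threshold is also not caused by multiplicity in stage 2. Let $\beta_b=\beta_s=1$ and let $\phi_{bs}$ be the only nonzero entry of $\Phi$. Stage 2 is then solved uniquely, one side after the other, while (6) fails for $\phi_{bs}>2\kappa_N$.

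## 4 Competition and Collusion beyond Small Externalities

### Participation under Externalities of Any Size

Let $S(x)=\sum_kx_k\phi_k(x)$ be a platform's total network benefit. It is *supermodular* if $S(x\vee x')+S(x\wedge x')\ge S(x)+S(x')$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum. The next result uses none of Assumptions I–III.

**Proposition 4.1 (Collusion lowers participation).** *Suppose that $\phi_k$ is nondecreasing in $x_l$ for all $l\ne k$, and that $S$ is supermodular. Then every symmetric CNE and every CE satisfy $x_k^*>x_k^C$ and $u_k^*>u_k^C$ on every side $k$.*

The hypotheses hold if $\phi_k(x)=\sum_lf_{kl}(x_l)$ with $f_{kl}$ nondecreasing for $l\neq k$. In particular, they hold for every $\Phi$ with nonnegative off-diagonal entries. The within-side terms are unrestricted.

### Exact Sign Conditions

Put

$$L_k=\ln\frac{N+c_k}{1+c_k},$$

so that $L_k=\ln N$ when $\phi_{kk}\ge0$.

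**Proposition 4.2 (Competition vs. collusion outputs).** *Let Assumptions I–III hold, and let $(p^*,x^*)$ be the candidate, which is the symmetric CNE whenever one exists.*

*(i) We have $z_k^*>z_k^C$ and $Nx_k^*>Nx_k^C$ for all $k$ and all $u^0$ if and only if $\phi_{kl}+\phi_{lk}\ge0$ for all $k\ne l$.*

*(ii) Suppose also that $\sum_{l\ne k}\phi_{kl}\le2N\beta_kL_k$ for all $k$. This is automatic for any side with $\phi_{kk}\ge-n\beta_k/2$. Then $p_k^*<p_k^C$ for all $k$ and all $u^0$ if and only if $\phi_{kl}\ge0$ for all $k\ne l$.*

*If either sign condition fails, the corresponding inequality is strictly reversed on some side for some $u^0$.*

Proposition 4.11 of CGL follows by applying this result at $\phi_{bs}=\phi_{sb}=0$ and using continuity in $\Phi$. The converse statements show that the radius of their ball cannot be chosen independently of the outside option.

### Prices under Externalities of Any Size

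**Proposition 4.3 (When collusion raises a price).** *Let Assumptions I and II hold, with $\phi_{kl}\ge0$ for all $k\ne l$. Every symmetric CNE and every CE satisfy $p_k^*<p_k^C$ if either*

*(i) $\phi_{kk}\ge0$ and $\sum_l\max\{\phi_{kl}-\phi_{lk},0\}\le N\beta_k\ln N$, or*

*(ii) $\phi_{kk}<0$ and $\sum_{l\ne k}\phi_{kl}\le N\beta_kL_k$.*

*Conversely, fix $N$, $\beta_b$, $\phi_{bb}\le0$ and $\phi_{bs}\ge6N\beta_bL_b$. There is a two-sided market with these parameters and $\phi_{sb}=\phi_{ss}=0$ that has a symmetric CNE with $p_b^*>p_b^C$.*

In particular, for a symmetric nonnegative $\Phi$ of any size, collusion raises all prices. For large $c_b$ and $\phi_{bs}=6N\beta_bL_b$, the market in the converse satisfies Assumption III. The extra hypothesis in Proposition 4.2(ii) therefore cannot be dropped.

## 5 Economic Discussion

**A lower price need not benefit users.** Consider a media market satisfying Assumptions I–III, in which readers dislike advertisements by less than advertisers value readers. By Proposition 4.2, a cartel lowers utility and participation on both sides. It nevertheless charges advertisers less when few of them participate. The cartel serves fewer readers, so an additional advertisement causes less nuisance and costs it less revenue. Evidence on one price can thus give the wrong sign for the harm to that side.

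**Covered markets are the hardest test of existence.** In the setting of Proposition 3.3, an equilibrium of the model without an outside option guarantees one for every outside option. A single inequality thus justifies comparative statics over the whole range of $u^0$.

## 6 Conclusions

The comparison between competition and collusion depends mainly on the signs of the cross-side externalities. When they are nonnegative and the network benefit is supermodular, the ranking of participation holds at any size. In the logit-linear model, the ranking of prices can fail only under sufficiently asymmetric externalities or congestion.

Some questions remain. Propositions 4.1 and 4.3 concern equilibria when they exist, and we prove existence only in the logit-linear model. For strong congestion, and for $N=2$ with negative entries in $\Phi$, our existence condition is only sufficient. We do not study asymmetric equilibria.

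## Appendix A

We prove the results in the order in which they were stated.

**Proof of Proposition 3.1.** Let $(p,a)$ be a symmetric outcome and $a^0=1-Na$. By (2), a deviation is the same as a pair of positive vectors, $x$ for platform 1 and $y$ for each rival, with $x^0:=1-x-ny>0$ and

$$G_k(x,y):=\beta_k\ln(y_k/x_k^0)-(\Phi y)_k+u_k^0+p_k=0 .$$

Its profit is

$$\pi(x,y)=x^T\Phi x-u^0\cdot x-\sum_k\beta_kx_k\ln(x_k/x_k^0).$$

The matrix $\partial G/\partial x=\operatorname{diag}(\beta_k/x_k^0)$ is invertible. At a CNE there is therefore a multiplier $\lambda$ making $\pi+\lambda\cdot G$ stationary at $(a,a)$. With $\theta_k=(a_k-\lambda_k)/a_k^0$, its derivatives in $x_k$ and $y_k$ are

$$p_k+(\Phi^Ta)_k-\beta_k(1+\theta_k)\quad\text{and}\quad\beta_k(\lambda_k/a_k-n\theta_k)-(\Phi^T\lambda)_k .$$

This gives (4).

The cartel maximizes $\pi(x,x)$ over $(0,1/N)^K$. This function extends continuously to $x_k=0$, where its inward slope is $+\infty$, and it tends to $-\infty$ as $x_k\to1/N$. A maximizer thus exists, and stationarity gives (5). ∎

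**Proof of Proposition 3.2.** *Step (i): a fixed-point problem.* This step uses only III(a). Put

$$\sigma_k=(\tilde\Phi^T\lambda)_k/\beta_k,\qquad V_k=((\tilde\Phi+\tilde\Phi^T)x)_k/\beta_k,$$

and drop the index $k$. With $x=\omega(z)$, the last two equations of (4) are equivalent to

$$\theta=\frac{1-\sigma+cx}{Q},\qquad\lambda=\frac{nx+\sigma x^0}{Q},\qquad Q:=n+e^{-z}+cx^0.\tag{7}$$

By (2), the first equation of (4) is

$$z+\theta+2c\,\omega(z)=V-1-u^0/\beta.\tag{8}$$

At a candidate, let $\Lambda=N\max_k|\lambda_k|$, so that $|\sigma|\le\Lambda$. Since $xQ\ge nx+x^0$,

$$|\lambda|\le x\,\frac{nx+\Lambda x^0}{nx+x^0}.$$

As $Nx<1$, this gives $\Lambda<\max\{1,\Lambda\}$, so $\Lambda<1$. Every candidate therefore satisfies

$$|\lambda_k|<x_k,\qquad 0<\theta_k<2e^{z_k},\qquad\theta_k\le(2+c_k)/n.\tag{9}$$

Now take any $(x,\lambda)\in[0,1/N]^K\times[-1/N,1/N]^K$ and compute $V$ and $\sigma$. Then $|\sigma|\le1$, so the expression for $\theta$ in (7) is bounded and nondecreasing in $z$. Hence (8) has a unique solution $z$, which depends smoothly on $(V,\sigma)$. Let $\hat x=\omega(z)$, and let $\hat\lambda$ be given by (7) at this $z$.

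Since $|\hat\lambda|\le\hat x$, the map $(x,\lambda)\mapsto(\hat x,\hat\lambda)$ sends the box into itself. Its fixed points are exactly the candidates, and Brouwer's theorem provides one. If the off-diagonal entries of $\Phi$ are nonnegative, the map preserves $\lambda\ge0$, so there is a fixed point with $\lambda\ge0$.

*Step (ii): contraction.* Use the norm $\max\{3\|dx\|_\infty,\|d\lambda\|_\infty\}$. A tangent vector of norm one has $|dV|\le2N/3$ and $|d\sigma|\le N$. The left side of (8) has $z$-derivative at least one, so

$$|dz|\le N(2/3+1/Q).$$

Write $s=N\hat x$ and $\rho=n/Q$. Then $1/Q\le s/(N-s)$ and $1/Q\le\rho\le s$. Since $\omega'=s(1-s)/N$,

$$3|d\hat x|\le3s(1-s)(2/3+s)\le3\left(\tfrac16+\tfrac4{27}\right)=\tfrac{17}{18}.$$

Let $\chi=-\partial_zQ/Q=(e^{-z}+cs(1-s))/Q\in[0,1-\rho]$. Differentiating (7) gives

$$N\partial_z\hat\lambda=\rho s(1-s+\chi)+\tfrac Nn\sigma\rho(1-s)(\chi-s).$$

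Its absolute value is at most $\rho s(1-s+\chi)+2\rho(1-s)|\chi-s|$. This bound is convex in $\chi$, so it suffices to check the endpoints.

- At $\chi=0$, it is at most $3s^2(1-s)\le4/9$.
- At $\chi=1-\rho$, the first term is $\rho s(2-s-\rho)\le8/27$. Since $\rho\le s$, the quantity $\rho(1-s)|1-\rho-s|$ is at most $s(1-s)(2s-1)$ if $\rho+s\ge1$, and at most $\rho(1-\rho)(1-2\rho)$ otherwise. Both are below $1/10$.

Thus $N|\partial_z\hat\lambda|\le1/2$. Using $\partial_\sigma\hat\lambda=(1-s)/Q$,

$$|d\hat\lambda|\le\frac13+\frac{s\,(\frac12+N(1-s))}{N-s}\le\frac13+\frac{s(\frac52-2s)}{2-s}\le\frac13+\frac58=\frac{23}{24}.$$

The second inequality holds because the fraction decreases in $N$. The third is equivalent to $16s^2-25s+10\ge0$, which always holds. The map is a contraction, so the candidate is unique.

*Step (iii): the CE.* Let $h(x)=z+Ne^z$, where $x=\omega(z)$. Then

$$h'(x)=\frac1{x(1-Nx)^2}\ge\frac{27N}4.\tag{10}$$

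The Hessian of $\pi(x,x)$ is $\Phi+\Phi^T-\operatorname{diag}(\beta_kh'(x_k))$. Assumption III and $2|v_kv_l|\le v_k^2+v_l^2$ give $\kappa(\Phi)\le N$. The Hessian is therefore negative definite, and the CE is the only solution of (5). ∎

**Preliminary results for the proof of Proposition 3.3.** Let $\psi(t)=t-1-\ln t\ge0$, let $d(x,a)=x\ln(x/a)-x+a\ge0$, and let

$$D(q\|q')=\sum_iq_i\ln(q_i/q_i')=\sum_id(q_i,q_i')$$

for probability vectors $q,q'$. We use two standard facts (Cover and Thomas, 2006). Pinsker's inequality states that $D(q\|q')\ge\frac12\|q-q'\|_1^2$. The log-sum inequality states that $\sum a_i\ln(a_i/b_i)\ge(\sum a_i)\ln(\sum a_i/\sum b_i)$ for positive $a_i,b_i$.

Fix a candidate $(p,a)$ and a deviation $(x,y)$. Put $\xi=x-a$ and $\eta=y-a$. On each side, dropping the index, define

$$q=(x^0,x,y,\dots,y),\qquad q^*=(a^0,a,\dots,a),\qquad w=na+\lambda,$$

$$F=D(q\|q^*)+w\,\psi(y/a)+(1-w)\,\psi(x^0/a^0).$$

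With $\tau_k=(\Phi^T\lambda)_k/\beta_k$, equation (4) gives

$$\theta=\frac{(1-\tau)a}{1-a},\qquad w=Na-\theta a^0,\qquad1-w=(1+\theta)a^0.\tag{11}$$

**Lemma A.1 (The loss from a deviation).**

$$\pi(a,a)-\pi(x,y)=\sum_k\beta_kF_k-\xi^T\Phi\xi-n\,\eta^T\Phi\eta.\tag{12}$$

*Proof.* Let $\ell_1=\ln(x/a)$, $\ell_2=\ln(y/a)$ and $\ell_0=\ln(x^0/a^0)$. By (2), the deviator charges $p_k+(\Phi\xi)_k-\beta_k(\ell_1-\ell_0)_k$. The first equation of (4) then gives

$$\pi(a,a)-\pi(x,y)=\sum_k\beta_k\big[x(\ell_1-\ell_0)-(1+\theta)\xi\big]_k-\xi^T\Phi\xi .$$

Next, $D(q\|q^*)=x(\ell_1-\ell_0)+ny(\ell_2-\ell_0)+\ell_0$. Using $x^0-a^0=-\xi-n\eta$ and $w/a-n(1+\theta)=\tau$, we obtain

$$F=x(\ell_1-\ell_0)-(1+\theta)\xi+(n\eta-\lambda)(\ell_2-\ell_0)+\tau\eta .$$

The rivals' prices are unchanged, so $\beta_k(\ell_2-\ell_0)_k=(\Phi\eta)_k$. After multiplying by $\beta_k$ and summing, the last two terms contribute $(n\eta-\lambda)^T\Phi\eta+\lambda^T\Phi\eta=n\eta^T\Phi\eta$. ∎

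**Lemma A.2 (Comparison with the covered market).** *Fix a side and let $g=x-y$. If $\tau\in[0,1]$, or if $N\ge3$ and $\tau\in[-1,1]$, then*

$$F\ge\tfrac nN\Gamma_N(g)+(x^0-a^0)^2 .$$

*Proof.* Divide the outside mass equally among the platforms. The resulting shares are

$$q'=\tfrac1N(1+ng,\,1-g,\dots,1-g),$$

so $g\in(-1/n,1)$. If $\bar q$ is the uniform distribution on the $N$ platforms, direct computation gives

$$\tfrac nN\Gamma_N(g)=D(q'\|\bar q)+\psi(1-g).\tag{13}$$

It therefore suffices to prove

$$D(q\|q^*)\ge D(q'\|\bar q)+(x^0-a^0)^2+\tfrac12a^0g^2,\tag{14}$$

$$w\psi(y/a)+(1-w)\psi(x^0/a^0)\ge\psi(1-g)-\tfrac12a^0g^2.\tag{15}$$

*Proof of (14).* Let $J(g)=D(\bar q\|q')$. Since $q_i'=q_i+x^0/N$,

$$D(q\|q^*)-D(q'\|\bar q)=\sum_{i\ge1}q_i\ln\frac{q_i}{Na\,q_i'}+x^0\ln\frac{x^0}{a^0}+x^0J .$$

By the log-sum inequality, the first two terms together are at least the divergence of $(x^0,1-x^0)$ from $(a^0,1-a^0)$. This divergence is at least $2(x^0-a^0)^2$ by Pinsker's inequality, and it is also at least $d(x^0,a^0)$. It is thus at least the average of these two bounds. Minimizing over $x^0>0$ gives

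$$\tfrac12d(x^0,a^0)+x^0J\ge\tfrac12a^0(1-e^{-2J}).$$

Finally, $J(0)=0$, $J'(g)=ng/((1+ng)(1-g))$ and $n/(1+ng)\ge1/(1+g)$. Integrating, for either sign of $g$, gives $J\ge-\frac12\ln(1-g^2)$. Hence $1-e^{-2J}\ge g^2$, which proves (14).

*Proof of (15).* Fix $a$ and $q$, and define $w$ by (11). The left side is affine in $\tau$, so it suffices to treat $\tau=1$, $\tau=0$ and, for $N\ge3$, $\tau=-1$. In these cases $\theta\ge0$ and $w\ge Na-2a\ge0$.

Put $v=y/a$, $t=x^0/a^0$ and $m=1-g=Na\,v+a^0t$. We use the identities

$$\psi(j)=\psi(m)-\frac gm(j-m)+\psi(j/m)\qquad(j>0),$$

$$w(v-m)+(1-w)(t-m)=\theta a^0(t-v)=\frac{\theta a^0}{Na}(t-m).$$

With $r=t/m$, they show that the left side of (15) equals

$$\psi(m)+w\psi(v/m)+(1+\theta)a^0\big[\psi(r)-\gamma(r-1)\big],\qquad\gamma:=\frac{(1-\tau)g}{N(1-\tau a)}.$$

In all three cases $|\gamma|\le2/3$. The minimum of the bracket over $r>0$ is

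$$-\psi(1-\gamma)=-\gamma^2\int_0^1\frac{j\,dj}{1-j\gamma}\ge-\gamma^2,$$

because the integral increases with $\gamma$ and equals $\frac94(\ln3-\frac23)<1$ at $\gamma=2/3$. Moreover,

$$(1+\theta)\gamma^2=\frac{(1-\tau)^2g^2}{N^2(1-a)(1-\tau a)}.$$

This vanishes for $\tau=1$. Since $a<1/N$, it is at most $g^2/(Nn)$ for $\tau=0$ and at most $4g^2/(N^2-1)$ for $\tau=-1$. In each case it is at most $g^2/2$, which proves (15). ∎

**Proof of Proposition 3.3.** Assume (6). By (9), either hypothesis gives $|\tau_k|\le1$. If $\Phi$ is nonnegative, the unique candidate has $\lambda\ge0$, so $\tau_k\ge0$. Lemma A.2 thus applies on every side.

With $g=x-y$ and $\zeta=\xi+n\eta=a^0-x^0$, we have

$$\xi^T\Phi\xi+n\eta^T\Phi\eta=\tfrac nN\,g^T\Phi g+\tfrac1N\,\zeta^T\Phi\zeta.\tag{16}$$

The last term is at most $\sum_k\beta_k\zeta_k^2$, since $\kappa(\Phi)\le N$. Lemmas A.1 and A.2 now give

$$\pi(a,a)-\pi(x,y)\ge\frac nN\Big[\sum_k\beta_k\Gamma_N(g_k)-g^T\Phi g\Big]\ge0 .$$

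The candidate is a CNE.

Conversely, let $g$ violate (6), and let all $u_k^0\to-\infty$. By (8), (9) and (11), we have $z_k\to\infty$, $a_k\to1/N$, $a_k^0\to0$ and $w_k\to1$. Define

$$y_k=\frac{1-g_k}N,\qquad x_k^0=a_k^0\,\frac{y_k}{a_k}\,e^{-(\Phi(y-a))_k/\beta_k},\qquad x_k=1-ny_k-x_k^0 .$$

Then $G(x,y)=0$ and $x_k\to(1+ng_k)/N>0$, so this is eventually a deviation. The ratio $x_k^0/a_k^0$ has a positive finite limit. Hence $F_k\to\frac nN\Gamma_N(g_k)$ by (13), and $\zeta\to0$. By (12) and (16), the loss from the deviation tends to

$$\frac nN\Big[\sum_k\beta_k\Gamma_N(g_k)-g^T\Phi g\Big]<0 .$$

The only candidate is therefore not a CNE. ∎

**Proof of Corollary 3.4.** We begin with (ii). For $a\le1/N$ and $x\le1$,

$$d(x,a)=(x-a)^2\int_0^1\frac{(1-t)\,dt}{(1-t)a+tx}\ge(x-a)^2\,\frac{d(1,1/N)}{(1-1/N)^2}\ge(\ln N-1)(x-a)^2.\tag{17}$$

Pinsker's inequality gives $D(q\|q^*)\ge\|q-q^*\|_2^2$, because a vector $v$ with zero sum has $\|v\|_\infty\le\frac12\|v\|_1$. Therefore

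$$D(q\|q^*)\ge\max\{1,\ln N-1\}\,(\xi^2+n\eta^2).$$

A candidate exists by Step (i) of the proof of Proposition 3.2. It has $0\le w\le1$ by (9) and (11), so $F\ge D(q\|q^*)$. Lemma A.1 shows that it is a CNE.

For (i), $\kappa(\Phi)\le\kappa_N$ implies (6). We have $\Gamma_N(0)=\Gamma_N'(0)=0$ and, by the AM–GM inequality,

$$\Gamma_N''(g)=\frac{N^2}{n(1+ng)(1-g)^2}\ge\frac{27n}{4N}.$$

Thus $27n/(8N)\le\kappa_N\le N^2/(2n)$. This gives $\kappa_3=9/4$ and $\kappa_2\ge27/16$, while evaluation at $g=-0.6$ gives $\kappa_2<1.8$. In particular $\kappa_N<N$. For $\kappa_N<\kappa\le N$, the matrix $\Phi=\kappa\operatorname{diag}(\beta_k)$ satisfies the hypotheses of Proposition 3.3 and violates (6).

Finally, $\|q'-\bar q\|_2^2=ng^2/N$, so (13) and (17) give $\kappa_N\ge\ln N-1$. For fixed $g\in(0,1)$ we have $\Gamma_N(g)/\ln N\to g$, so $\limsup\kappa_N/\ln N\le1/g$. Let $g\to1$. ∎

**Proof of Proposition 4.1.** *Step (i): monotonicity.* Fix a side, and let $f$ and $H$ be the density and distribution function of its tastes. The formula

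$$T^i=\int f(e)\prod_{j\ne i}H(e+u^i-u^j)\,de$$

shows that $T^i$ is $C^1$, is invariant under a common shift of utilities, and has $\partial T^i/\partial u^j<0$ for $j\ne i$.

Suppose platform 1 offers utility $u$ and each rival offers $v$. Let $X(u,v)$ be the share of platform 1 and $Y(u,v)$ that of each rival. Then

$$X_u>-X_v>0,\qquad Y_v>-Y_u>0,$$

and the outside share strictly decreases in both arguments. Consequently,

$$X(u,v)\le X(u',v'),\ \ Y(u,v)\le Y(u',v'),\ \ (u,v)\ne(u',v')\quad\Longrightarrow\quad u<u',\ v<v'.\tag{18}$$

Indeed, $u\ge u'$ with $v<v'$ contradicts the first inequality, and $u<u'$ with $v\ge v'$ contradicts the second. If $u\ge u'$ and $v\ge v'$, the outside share is strictly smaller at $(u,v)$, which contradicts the two together.

*Step (ii): for every $x\in(0,1)^K$ with $x\ge x^*$, some deviation gives platform 1 the shares $x$ and each rival shares $y\le x^*$.*

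For $y$ in the box $[0,x^*]$, put $v_k=\phi_k(y)-p_k^*$. Let $u_k$ solve $X_k(u_k,v_k)=x_k$, and put $R_k(y)=Y_k(u_k,v_k)$. The continuous map $y\mapsto R(y)\wedge x^*$ has a fixed point $y$.

Suppose $R_k(y)>x_k^*$ for some $k$. Then $y_k=x_k^*$ and $y\le x^*$, so $v_k\le u_k^*$ by monotonicity of $\phi_k$ in the other sides. But (18), applied to $(u_k^*,u_k^*)$ and $(u_k,v_k)$, gives $u_k^*<v_k$, a contradiction. Hence $y=R(y)$. The prices $\phi_k(x)-u_k$ give the required deviation, with profit $S(x)-x\cdot u$.

*Step (iii): $x^C\le x^*$.* Suppose that $I=\{k:x_k^C>x_k^*\}$ is nonempty. Apply Step (ii) to $x^*\vee x^C$. By (18), the deviator offers $u_k<u_k^C$ for $k\in I$ and $u_k\le u_k^*$ for $k\notin I$. The deviation is unprofitable, so

$$S(x^*)-x^*\cdot u^*>S(x^*\vee x^C)-\sum_{k\in I}x_k^Cu_k^C-\sum_{k\notin I}x_k^*u_k^* .$$

The cartel can implement $x^*\wedge x^C$ by offering $u_k^*$ on $I$ and $u_k^C$ elsewhere. Thus

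$$S(x^C)-x^C\cdot u^C\ge S(x^*\wedge x^C)-\sum_{k\in I}x_k^*u_k^*-\sum_{k\notin I}x_k^Cu_k^C .$$

Adding the two inequalities contradicts supermodularity.

*Step (iv): strictness.* Fix $k$ and let $a=x_k^*$. The Jacobian determinant $X_uY_v-X_vY_u$ is positive, so $(X,Y)$ has a $C^1$ local inverse near $(a,a)$. Its first component $U(x,y)$ has $U_y=-X_v/(X_uY_v-X_vY_u)>0$.

Apply Step (ii) to $x^*+te_k$ for small $t>0$. By (18), the deviator offers at most $U(a+t,a)$ on side $k$, and at most $u_l^*$ on each other side $l$. Letting $t\to0$ in the no-deviation inequality gives

$$\partial_kS(x^*)\le U(a,a)+aU_x(a,a).\tag{19}$$

If $x_k^C=a$, the cartel's first-order condition is $\partial_kS(x^C)=U+a(U_x+U_y)$ at $(a,a)$. Then $\partial_kS(x^C)>\partial_kS(x^*)$. This contradicts supermodularity, since $x^C\le x^*$ and the $k$-th coordinates agree. Hence $x_k^*>x_k^C$. As $X(u,u)$ is strictly increasing, also $u_k^*>u_k^C$. ∎

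**Preliminary result for the proofs of Propositions 4.2 and 4.3.** For a candidate and a CE, put

$$\delta=x^*-x^C,\qquad\Delta=z^*-z^C,\qquad P_k=(p_k^C-p_k^*)/\beta_k .$$

Equation (2), and then (4) and (5), give two expressions for the price gap:

$$P_k=\Delta_k-(\Phi\delta)_k/\beta_k,\tag{20}$$

$$P_k=Ne^{z_k^C}-\theta_k+(\Phi^T\delta)_k/\beta_k.\tag{21}$$

Equating them yields

$$\Delta_k+\theta_k-Ne^{z_k^C}=((\Phi+\Phi^T)\delta)_k/\beta_k.\tag{22}$$

**Lemma A.3 (The price gap).** *Suppose that the off-diagonal entries of $\Phi$ are nonnegative, $\lambda\ge0$, and $\delta_l>0$ for all $l$. Then $P_k>0$ if either*

*(i) $\phi_{kk}\ge0$ and $\sum_l(\phi_{kl}-\phi_{lk})\delta_l<\beta_k\ln N$, or*

*(ii) $\phi_{kk}<0$ and $\sum_{l\ne k}\phi_{kl}\delta_l<\beta_kL_k$.*

*Proof.* Since $\lambda_k\ge0$, (4) gives $\theta_k\le e^{z_k^*}$.

(i) If $\theta_k<Ne^{z_k^C}$, then (21) is positive. Otherwise $\theta_k>0$, so $\lambda_k<x_k^*$, and the last equation of (4) gives $\theta_k\le1$. Since $Ne^{z_k^C}\ge Ne^{-\Delta_k}\theta_k$,

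$$0\le\theta_k-Ne^{z_k^C}\le\theta_k(1-Ne^{-\Delta_k})\le1-Ne^{-\Delta_k}\le\Delta_k-\ln N .$$

Adding (20) and (21) gives

$$2P_k\ge\ln N-\sum_l(\phi_{kl}-\phi_{lk})\delta_l/\beta_k>0 .$$

(ii) If $\Delta_k\ge L_k$, then (20) is positive. Suppose $\Delta_k<L_k$. The share $e^z/(1+Ne^z)$ is 1-Lipschitz in $e^z$, so $\delta_k\le e^{z_k^*}-e^{z_k^C}$. By (21),

$$P_k\ge e^{z_k^C}\big[N+c_k-(1+c_k)e^{\Delta_k}\big]>0 .\qquad∎$$

**Proof of Proposition 4.2.** *Sufficiency in (i).* By (9), $\theta_k<Ne^{z_k^*}$. Hence (22) gives

$$h(x_k^*)-h(x_k^C)>((\Phi+\Phi^T)\delta)_k/\beta_k .$$

Choose $k$ minimizing $\delta_k$, and suppose $\delta_k\le0$. By (10), the left side is at most $\frac{27N}4\delta_k$. The matrix $\tilde\Phi+\tilde\Phi^T$ is nonnegative, its $k$-th row sum is at most $2N\beta_k$, and $-2c_k\delta_k\ge0$. So the right side is at least $2N\delta_k$, a contradiction. Thus $\delta_k>0$ and $\Delta_k>0$ for every $k$.

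*Sufficiency in (ii).* The unique candidate has $\lambda\ge0$, and all $\delta_l>0$ by (i). Let $M=\max_lN\delta_l$, attained at $k$. Since $\omega'\le1/(4N)$, we have $\Delta_k\ge4M$. Also $Nx_k^C<1-M$, so $Ne^{z_k^C}<(1-M)/M$. By (22) and $\theta_k>0$,

$$4M<\frac{1-M}M+2M,$$

which gives $M<1/2$. For every side $k$, it follows that $\sum_{l\ne k}\phi_{kl}\delta_l<\beta_kL_k$, and Lemma A.3 applies.

If $c_k\le n/2$, then $L_k\ge\ln(5/3)>1/2$. The additional hypothesis for side $k$ then follows from III(b).

*Necessity.* Fix $k\ne l$. Keep $u_l^0$ fixed and let $u_j^0\to+\infty$ for all $j\ne l$. By (2), (5), (8) and (9), on each side $j\ne l$ we have $z_j^*,z_j^C\to-\infty$ and $x_j^*,x_j^C,\lambda_j,\theta_j\to0$.

On side $l$ all variables stay bounded. Their limit points solve (4) and (5) for the one-sided market with parameters $(\phi_{ll},\beta_l,u_l^0)$. By Proposition 3.2 and the sufficiency in (i), both with $K=1$, we get $\delta_l\to\bar\delta>0$. Equations (22) and (21) now give

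$$\beta_k(z_k^*-z_k^C)\to(\phi_{kl}+\phi_{lk})\bar\delta,\qquad p_k^C-p_k^*\to\phi_{lk}\bar\delta .$$

A failure of either sign condition therefore reverses the corresponding inequality. ∎

**Proof of Proposition 4.3.** By Proposition 4.1, $0<\delta_l<1/N$ for all $l$. Under logit demand,

$$U(x,y)=u_k^0+\beta_k\ln\frac x{1-x-ny}.$$

By (4), inequality (19) then reads $\theta_k\le e^{z_k^*}$, that is, $\lambda_k\ge0$. Lemma A.3 proves (i) and (ii).

For the converse, choose $\beta_s$ so large that $\phi_{bs}\le N\beta_s$ and $\phi_{bs}^2\le4\beta_b\beta_s$. Then III(a) holds and $\kappa(\Phi)\le1$. For every $u^0$, a symmetric CNE exists by Corollary 3.4(ii), and the CE is unique by (10).

Set $u_s^0=-\beta_s(3+\ln(2/N))$ and let $u_b^0\to+\infty$. Then $z_b^*,z_b^C\to-\infty$. By (2) and (5), $Ne^{z_s^C}\to2$, so $Nx_s^C\to2/3$.

Since $\lambda\ge0$, (7) gives $\theta_s\le1$. Then (8) gives $Ne^{z_s^*}\ge2e$, so $Nx_s^*>0.84$. Eventually $N\delta_s>0.17$, and (22) yields

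$$\Delta_b=\phi_{bs}\delta_s/\beta_b+o(1)\ge1.02L_b+o(1).$$

In particular, $\Delta_b$ is bounded. On side $b$ we have $\sigma_b=0$, so (3) and (7) give $\theta_b\sim x_b^*\sim e^{z_b^*}$ and $x_b^C\sim e^{z_b^C}$. By (21),

$$P_b=e^{z_b^C}\big[N+c_b-(1+c_b)e^{\Delta_b}+o(1)\big],$$

which is negative for large $u_b^0$. ∎

## References

Armstrong, M. (2006). Competition in two-sided markets. *RAND Journal of Economics*, 37, 668–691.

Berry, S., Gandhi, A., and Haile, P. (2013). Connected substitutes and invertibility of demand. *Econometrica*, 81, 2087–2111.

Chica, C., Guo, Y., and Lerman, G. (2025). Competition and collusion in two-sided markets with an outside option. arXiv:2505.06109.

Cohen, M. C. and Zhang, R. (2022). Competition and coopetition for two-sided platforms. *Production and Operations Management*, 31.

Correia-da-Silva, J., Jullien, B., Lefouili, Y., and Pinho, J. (2019). Horizontal mergers between multisided platforms: Insights from Cournot competition. *Journal of Economics & Management Strategy*, 28.

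Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd edition. Wiley.

Dewenter, R., Haucap, J., and Wenzel, T. (2011). Semi-collusion in media markets. *International Review of Law and Economics*, 31.

Ekmekci, M., White, A., and Wu, L. (2024). Platform competition and interoperability: The net fee model. Working paper.

Lefouili, Y. and Pinho, J. (2020). Collusion between two-sided platforms. *International Journal of Industrial Organization*, 72.

Peitz, M. and Sato, S. (2024). Asymmetric platform oligopoly. CRC TR 224 Discussion Paper 428.

Rochet, J.-C. and Tirole, J. (2003). Platform competition in two-sided markets. *Journal of the European Economic Association*, 1, 990–1029.

Tan, G. and Zhou, J. (2021). The effects of competition and entry in multi-sided markets. *Review of Economic Studies*, 88, 1002–1030.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research*, 26, 305–321.

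Weyl, E. G. (2010). A price theory of multi-sided platforms. *American Economic Review*, 100, 1642–1672.
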